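\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\begin{document}

\title{Counting the Ones: A Short Proof that Nearest Neighbors Can Be Maximally Inconsistent Under Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixing a few random queries into an active learning algorithm does not protect nearest neighbor classifiers from label noise. Goetz and Tewari exhibited a sampler which, on a problem with Bayes risk $\eta$, drives the risk of $1$-NN to $1-\eta$. Their proof studies the recurrence and the excursions of a stochastic process attached to the sampler. We prove the same theorem, for the same sampler, by counting. One telescoping inequality and a packing argument give a bound that holds on every run, and the theorem follows by taking its expectation. The proof needs weaker hypotheses and gives an explicit rate. It also strengthens their $k$-NN counterexample: risk $1-\eta$ is reached for every $k_n=o(\log n)$, where previously $1-\eta-\epsilon$ was reached for one non-explicit sequence.
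\end{abstract}

\section{INTRODUCTION}

An active learner sees each label before choosing its next query, so it can arrange its training set around the noise. A natural safeguard is to make an occasional query at random. \citet{gt} showed that this safeguard works for histograms but can fail completely for nearest neighbors. Their central result (Theorem 5.11 of that paper) is an example in which the $1$-NN classifier ends up disagreeing with the Bayes classifier on almost the whole space.

The sampler in the example is easy to describe, but its analysis takes nine auxiliary statements. The number of ``open'' points is dominated by a random walk and shown to return to zero infinitely often. Its excursions are then controlled by a two-parameter recursion for competing stopping times, and a separate almost sure argument shrinks the gaps between labelled points. How much of this does the theorem need?

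We show that no analysis of a stochastic process is needed. If there are $R$ random queries among the $n$, then there are never more than $2(R+1)$ open points. This crude bound is enough, because counting the labels equal to $1$ shows that each open point costs a length of order only $1/n$, apart from a single spacing of the pool. We proceed as follows:

\begin{enumerate}
\item We recall the sampler of Goetz and Tewari, which we leave unchanged (Section \ref{sec:alg}).
\item We bound, on every run, the length of the set where $1$-NN agrees with the Bayes classifier (Corollary \ref{cor:path}), and deduce their theorem with a rate (Theorem \ref{thm:1nn}).
\item We extend the count to $k$-NN (Theorem \ref{thm:knn}).
\item To complete the comparison between estimators, we record brief proofs of their two general consistency theorems (Section \ref{sec:suff}). The proof of Theorem \ref{thm:1nn} does not use these.
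\end{enumerate}

\section{SETTING AND BACKGROUND}

Fix $0<\eta<\frac12$. Let $X$ be uniform on $[0,1]$ and let $Y\sim\mathrm{Bern}(\eta)$ be independent of $X$. The Bayes classifier is identically $0$ and has risk $\eta$. The learner receives a \emph{pool} of $m=m_n\ge n$ independent copies of $(X,Y)$ with the labels hidden, and reveals $n\ge1$ labels one at a time. We write $Y_t$ for the label revealed at step $t$. Almost surely the pool points are distinct and lie in $(0,1)$, and we assume this throughout. Two pool points are \emph{adjacent} if no pool point lies between them.

Let $f_n$ be the classifier trained on the $n$ labelled points, and let $M$ be the length of $\{x\in[0,1]:f_n(x)=0\}$. For an independent test pair,
\begin{equation}\label{eq:risk}
P(f_n(X)\ne Y)=1-\eta-(1-2\eta)\,E M .
\end{equation}
So $1-\eta$ is the worst possible risk, and our task is to show that $EM\to0$.

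We use two elementary expectations. The pool cuts $[0,1]$ into $m+1$ open intervals, called \emph{spacings}. Let $Q$ be the sum of their squared lengths. Each length has the $\mathrm{Beta}(1,m)$ law \citep{pyke}, whose second moment is $2/((m+1)(m+2))$. This and the identity $\frac1{i+1}\binom ji=\frac1{j+1}\binom{j+1}{i+1}$ give, respectively,
\begin{equation}\label{eq:facts}
EQ=\frac{2}{m+2},\qquad\quad E\,\frac1{V+1}\le\frac1{(j+1)q}\quad\text{for }V\sim\mathrm{Bin}(j,q).
\end{equation}

The idea of forcing random queries to obtain consistency of nearest neighbors comes from \citet{dasgupta}, who worked with a stream of unlabelled points. The pool example, the sampler and the notion of an open point are due to \citet{gt}, and theirs is the only earlier proof of the theorem that we know. We keep two of their ideas: bounding the change in the number of open points at each step, and treating separately the labelled points that border an open point. None of their results is assumed. Our packing step is the classical analysis of farthest-first traversal by \citet{gonzalez}. More recently \citet{bsd} showed that $k_n$-NN can fail under noise in an online model where the adversary also picks the test points, and that it is consistent there under a smoothing assumption.

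\section{AUGMENTED ALGORITHM}\label{sec:alg}

The adversarial algorithm $A^\dagger$ of \citet{gt} tries to enclose every revealed $0$ between revealed $1$'s.

\begin{definition}\label{def:open}
An unlabelled pool point is \emph{open} if it is adjacent to a point with revealed label $0$.
\end{definition}

The augmented version of $A^\dagger$ uses independent coins $Z_t\sim\mathrm{Bern}(p_t)$. Each step $t=1,\dots,n$ is of one of three kinds.

\begin{itemize}
\item \textbf{Random step.} If $Z_t=1$, query a uniformly chosen unlabelled point.
\item \textbf{Open step.} If $Z_t=0$ and some point is open, query the leftmost open point.
\item \textbf{Farthest step.} If $Z_t=0$ and no point is open, query an unlabelled point at maximal distance from the set of labelled points. Ties, and the choice when nothing is labelled yet, are settled without looking at hidden labels.
\end{itemize}

Put $s_n=\sum_{t\le n}p_t$. Goetz and Tewari assume that $p_t\searrow0$, $s_n\to\infty$ and $n/m_n\to0$. For $1$-NN the only property of $(p_t)$ that we need is $s_n/n\to0$, which follows from $p_t\to0$.

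\section{NEAREST NEIGHBORS IN THE NOISY CASE}

\subsection{Informal description of proof}

A random or farthest step creates at most two open points. An open step can move an open point along the pool, but uses it up on finding a $1$. Each random or farthest step therefore accounts for at most two revealed $1$'s. About $\eta n$ of the revealed labels are $1$ and only $o(n)$ steps are random, so the number of farthest steps is of order $n$. After so many farthest steps, every pool point is within $O(1/n)$ of a labelled point.

Now look between two consecutive labelled points. If no open point lies there, the classifier predicts $0$ on at most one spacing. If an open point does lie there, it predicts $0$ on at most one spacing and a further length $O(1/n)$. There are only $o(n)$ open points, and only $n+1=o(m)$ spacings are involved, so both contributions vanish.

\subsection{Formal proof}

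Let $R$ and $F$ be the numbers of random and farthest steps. Let $N=\sum_{t\le n}Y_t$, and let $O_t$ be the number of open points after step $t$, with $O_0=0$. Let $\rho$ be the largest distance from a pool point to the final set of labelled points. The three propositions below are deterministic: they hold for every pool, every labelling and every outcome of the random choices. The proofs are in Appendix B.

The first comes from summing a single inequality over two ranges of steps.

\begin{proposition}\label{prop:count}
$N\le2(F+R)$ and $O_n\le2(R+1)$.
\end{proposition}

The second says that farthest steps spread out.

\begin{proposition}\label{prop:pack}
$F\rho\le1$.
\end{proposition}

The third locates the set where the classifier predicts $0$. Which spacings belong to this set depends on their lengths, since farthest steps look at distances. The Cauchy--Schwarz inequality lets us ignore this dependence.

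\begin{proposition}\label{prop:cover}
For the $1$-NN classifier, $M\le\min(1,\,2\rho\,O_n)+\sqrt{(n+1)Q}$.
\end{proposition}

Eliminating $\rho$ and $O_n$ gives the bound we are after.

\begin{corollary}\label{cor:path}
$\displaystyle M\le\frac{5(R+1)}{F+R+1}+\sqrt{(n+1)Q}$.
\end{corollary}

The denominator is at least $(N+1)/2$, and $N$ is binomial. It remains only to take expectations.

\begin{theorem}\label{thm:1nn}
Let $f_n$ be the $1$-NN classifier trained on $n$ points chosen by the augmented algorithm $A^\dagger$. For every $m\ge n$ and all $p_1,\dots,p_n\in[0,1]$,
\[
0\;\le\;1-\eta-P(f_n(X)\ne Y)\;\le\;\frac{10(s_n+1)}{\eta n}+\sqrt{\frac{2(n+1)}{m+2}} .
\]
In particular, if $p_t\to0$ and $n/m_n\to0$, then the risk converges to $1-\eta$.
\end{theorem}

The last sentence contains Theorem 5.11 of \citet{gt}.\footnote{Their Theorems 5.11 and 5.12 are printed with ``$=Y$'' inside the indicator. Their discussion and proofs show that ``$\ne Y$'' is meant.} For $k$ neighbors they widen the definition of an open point, as recalled in Appendix A. The same argument then gives the following.

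\begin{theorem}\label{thm:knn}
Let $1\le k\le n\le m$ and $\ell=\lfloor k/2\rfloor+1$. Let $f_n$ be the $k$-NN classifier trained by the augmented algorithm $A^\dagger$, with open points as in Definition \ref{def:openk}. Then
\[
0\;\le\;1-\eta-P(f_n(X)\ne Y)\;\le\;\frac{15\,\ell\,(s_n+1)}{\eta^{\ell}\,n}+\sqrt{\frac{2(n+1)}{m+2}} .
\]
In particular, if $p_t=1/t$ and $n/m_n\to0$, then the risk converges to $1-\eta$ for every sequence $k_n$ with $k_n/s_n\to0$.
\end{theorem}

Their Theorem 5.12 provides, for $p_t=1/t$ and each $\epsilon>0$, one such sequence $k_n$ along which the risk has lower limit at least $1-\eta-\epsilon$.

\section{SUFFICIENCY FOR WEIGHTED AVERAGING ESTIMATORS}\label{sec:suff}

The positive results of \citet{gt} concern query synthesis. Here $X$ has an arbitrary law $P_X$ on a bounded subset of $\mathbb R^d$, and $f(x)=P(Y=1\mid X=x)$. If $Z_t=1$ the query $X_t$ is a fresh draw from $P_X$. Otherwise an arbitrary active learning algorithm picks it from the support of $P_X$. Given the past and $X_t$, the label $Y_t$ is $\mathrm{Bern}(f(X_t))$. We assume $s_n\to\infty$.

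A weighted averaging estimator predicts $1$ at $x$ exactly when $\sum_tW_{nt}(x)Y_t>\frac12$. The weights are nonnegative, have sum at most $1$, and depend only on $x$ and the queried locations.

Let $C_n(x,r)$ be the number of randomly drawn queries in the ball $B_{x,r}$. Keep these queries fixed, move all the others freely within the support, and let $g_n(x,r)$ be the infimum of the total weight at $x$ of the queries in $B_{x,r}$.

\begin{condition}\label{cond:1}
There is a sequence $H_n=o(s_n)$ such that, for every $r>0$,
\[
\int E\big[g_n(x,r)\mid C_n(x,r)\ge H_n\big]\,P_X(dx)\to1 .
\]
\end{condition}

The $k_n$-NN rule with $k_n/s_n\to0$ satisfies this with $H_n=k_n$, since $g_n=1$ whenever $C_n\ge k_n$. So the rules that fail in Theorem \ref{thm:knn} are covered, in the absence of noise, by the next result.

\begin{theorem}[Goetz and Tewari, Theorem 4.2]\label{thm:free}
Suppose that $P_X$-almost every $x$ is the center of a ball on which $f\equiv0$ or $f\equiv1$. Under Condition \ref{cond:1} the risk tends to $0$.
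\end{theorem}

With noise, it suffices that the unnormalized weight of a point is local, bounded, and fixed before its label is seen, provided that enough weight accumulates.

\begin{condition}\label{cond:2}
$W_{nt}(x)=w_n(x,X_t)/\sum_jw_n(x,X_j)$, where $0/0=0$ and $0\le w_n\le K$. For each $x$ the sets $\{y:w_n(x,y)>0\}$ shrink to $x$.\footnote{That is, they eventually lie in any given ball around $x$. Goetz and Tewari write that the diameters tend to $0$, and their proof uses the condition in the form given here.} Finally, $\sum_{t\le n}w_n(X,X_t)Z_t\to\infty$ in probability.
\end{condition}

\begin{theorem}[Goetz and Tewari, Theorem 6.1]\label{thm:bounded}
Suppose that $f$ is continuous at every point of the support of $P_X$. Under Condition \ref{cond:2} the risk tends to the Bayes risk.
\end{theorem}

Our proof of Theorem \ref{thm:free} is a condensed form of theirs. For Theorem \ref{thm:bounded} we use the standard exponential supermartingale argument \citep{hoeffding,azuma}, which avoids their coupling and treats random and active queries together.

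\section{CONCLUSION AND FURTHER DIRECTIONS}

The failure of $1$-NN in this example comes down to a count. A constant fraction of the labels are $1$, so a constant fraction of the steps start afresh at a farthest point, and $o(n)$ other queries cannot undo their effect. The proof never uses the uniformity of the random steps. The theorem therefore persists if those steps follow any other rule that does not see hidden labels.

Our bound for $k$-NN becomes vacuous once $k$ exceeds about $2\log n/\log(1/\eta)$, because the runs of $1$'s that the sampler waits for become too rare. We leave open how large $k_n$ must be to withstand every sampler. It would also be interesting to find a count of this kind in higher dimensions, where a point can no longer be enclosed by two others.

\begin{thebibliography}{9}

\bibitem[Azuma(1967)]{azuma}
K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

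\bibitem[Bhattacharjee et~al.(2025)]{bsd}
R.~Bhattacharjee, G.~So and S.~Dasgupta. Consistency of the $k_n$-nearest neighbor rule under adaptive sampling. In \emph{Advances in Neural Information Processing Systems 38}, 2025.

\bibitem[Dasgupta(2012)]{dasgupta}
S.~Dasgupta. Consistency of nearest neighbor classification under selective sampling. In \emph{Proceedings of the 25th Annual Conference on Learning Theory}, PMLR 23:18.1--18.15, 2012.

\bibitem[Goetz and Tewari(2019)]{gt}
J.~Goetz and A.~Tewari. Not all are made equal: Consistency of weighted averaging estimators under active learning. arXiv:1910.05321, 2019.

\bibitem[Gonzalez(1985)]{gonzalez}
T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science}, 38:293--306, 1985.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

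\bibitem[Pyke(1965)]{pyke}
R.~Pyke. Spacings. \emph{Journal of the Royal Statistical Society, Series B}, 27:395--449, 1965.

\end{thebibliography}

\section{Appendix A: THE COUNT FOR $k$ NEIGHBORS}

Fix $k$ for the whole run and put $\ell=\lfloor k/2\rfloor+1$. The following definition, from \citet{gt}, reduces to Definition \ref{def:open} when $k=1$.

\begin{definition}\label{def:openk}
An unlabelled pool point is \emph{shielded} on one side if the next $\ell$ pool points on that side exist and all have revealed label $1$. It is \emph{open} if, on at least one side, it is adjacent to a labelled point and is not shielded.
\end{definition}

In place of single $1$'s we count blocks of them. Divide the first $\ell\lfloor n/\ell\rfloor$ steps into blocks of $\ell$ consecutive steps, and let $G$ be the number of blocks in which every revealed label is $1$.

\begin{proposition}\label{prop:countk}
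With Definition \ref{def:openk}, $G\le3(F+R)$ and $O_n\le2(R+1)$.
\end{proposition}

Proposition \ref{prop:pack} does not depend on the meaning of ``open''. The covering bound survives as well, because $\ell$ votes out of $k$ form a strict majority.

\begin{proposition}\label{prop:coverk}
With Definition \ref{def:openk}, the bound of Proposition \ref{prop:cover} holds for $k$-NN.
\end{proposition}

Theorem \ref{thm:knn} is then obtained as Theorem \ref{thm:1nn} is, with $G$ in the role of $N$.

\section{Appendix B: PROOFS}

\subsection{THE $1$-NN COUNTEREXAMPLE}

\begin{proof}[Proof of Proposition \ref{prop:count}]
Querying a point $u$ can open only unlabelled points adjacent to $u$, and opens none if the label is $1$. In an open step, $u$ itself stops being open, and at most one point adjacent to $u$ is unlabelled. Hence
\[
O_t-O_{t-1}+Y_t\;\le\;
\begin{cases}
0&\text{at an open step,}\\
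2&\text{at any other step.}
\end{cases}
\]
Summing over all steps gives $O_n+N\le2(F+R)$. Now sum from the last farthest step onward, or from step $1$ if $F=0$. No point is open just before this range, and the range contains at most $R+1$ steps that are not open steps. So $O_n\le2(R+1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pack}]
We may assume $\rho>0$. Let $u$ be a pool point at distance $\rho$ from the final labelled set. At every step $u$ was available and at distance at least $\rho$ from all labelled points. So each farthest step chose a point at distance at least $\rho$ from all earlier queries. Together with $u$, these are $F+1$ points of $[0,1]$ with pairwise distances at least $\rho$. Hence $F\rho\le1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cover}]
The labelled points cut $[0,1]$ into $n+1$ open intervals, which we call \emph{gaps}. Within a gap $(a,b)$ the nearest labelled point is always $a$ or $b$. There are three cases.
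\begin{enumerate}
\item The gap contains no pool point. Then it is a single spacing.
\item The gap contains pool points, none of them open. Each labelled endpoint is adjacent to one of these points and so has label $1$. Thus $f_n=1$ on the gap.
\item The gap contains an open point. Every pool point in the gap is within $\rho$ of $a$ or $b$. After removing a piece of length at most $\rho$ from each end, what is left contains no pool point, and so is empty or lies in a single spacing.
\end{enumerate}
At most $O_n$ gaps fall under the third case, so the removed pieces have total length at most $\min(1,2\rho\,O_n)$. Apart from finitely many points, the rest of $\{f_n=0\}$ is covered by at most $n+1$ spacings. By Cauchy--Schwarz their total length is at most $\sqrt{(n+1)Q}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:path}]
Let $\beta=\min(1,2\rho\,O_n)$. Since $F\rho\le1$, we have $F\beta\le2O_n\le4(R+1)$. Adding $(R+1)\beta\le R+1$ gives $(F+R+1)\beta\le5(R+1)$. Now apply Proposition \ref{prop:cover}.
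\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1nn}]
By Corollary \ref{cor:path} and $N\le2(F+R)$,
\[
M\le\frac{10(R+1)}{N+1}+\sqrt{(n+1)Q}.
\]
The pool labels are independent of the locations and the coins, and each step reveals a label that has not been looked at. So $Y_1,\dots,Y_n$ are independent $\mathrm{Bern}(\eta)$ variables, independent of $(Z_t)$. Thus $N\sim\mathrm{Bin}(n,\eta)$ is independent of $R=\sum_tZ_t$, which has mean $s_n$. By \eqref{eq:facts} and $E\sqrt Q\le\sqrt{EQ}$,
\[
EM\le\frac{10(s_n+1)}{\eta(n+1)}+\sqrt{\frac{2(n+1)}{m+2}} .
\]
The theorem follows from \eqref{eq:risk}.
\end{proof}

\subsection{THE $k$-NN COUNTEREXAMPLE}

\begin{proof}[Proof of Proposition \ref{prop:countk}]
A shielded side stays shielded. So a query at $u$ can newly open a point $v$ only if $v$ is adjacent to $u$ and is not then shielded on the side of $u$. As before, $O_t-O_{t-1}$ is at most $0$ at an open step and at most $2$ at any other step. Summing from the last farthest step (or from step $1$) gives $O_n\le2(R+1)$. Also, since $O_0=0$ and $O_n\ge0$, there are at most $2(F+R)$ steps at which $O_t$ decreases.

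We claim that among $\ell$ consecutive open steps that all reveal $1$, some step decreases $O_t$. Suppose not, and let $u_1,\dots,u_\ell$ be the queries. Then each query $u_j$ newly opens an adjacent point $v_j$. Since $u_j$ was the leftmost open point, $v_j$ is the leftmost open point afterwards, and so $u_{j+1}=v_j$ for $j<\ell$. The points $u_1,\dots,u_\ell,v_\ell$ are distinct and each is adjacent to the next, so they are consecutive pool points in monotone order. But then $v_\ell$ is shielded on the side of $u_\ell$, a contradiction.

Each block counted by $G$ therefore contains a random step, a farthest step or a decrease. Hence $G\le R+F+2(F+R)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:coverk}]
Only the second case in the proof of Proposition \ref{prop:cover} involves the classifier. In that case each labelled endpoint of the gap begins a run of $\ell$ revealed $1$'s leading away from the gap. For $x$ in the gap, the $k$ nearest labelled points are the first $j$ on the left and the first $k-j$ on the right, for some $0\le j\le k$. If both numbers are at most $\ell$, all $k$ labels are $1$. Otherwise at least $\ell>k/2$ of them are. Either way $f_n(x)=1$.
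\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:knn}]
Propositions \ref{prop:pack}, \ref{prop:countk} and \ref{prop:coverk} give the bound of Corollary \ref{cor:path} by the same computation. Since $G\le3(F+R)$,
\[
M\le\frac{15(R+1)}{G+1}+\sqrt{(n+1)Q}.
\]
Here $G\sim\mathrm{Bin}(\lfloor n/\ell\rfloor,\eta^\ell)$ is independent of $R$, and $E[1/(G+1)]\le\ell/(\eta^\ell n)$ by \eqref{eq:facts}. Taking expectations and using \eqref{eq:risk} gives the stated inequality. If $p_t=1/t$ and $k_n/s_n\to0$, then $s_n\le1+\log n$ and $\ell=o(\log n)$. So $\eta^{-\ell}=n^{o(1)}$, and the first term of the bound is $n^{-1+o(1)}$.
\end{proof}

\subsection{SUFFICIENCY FOR WEIGHTED AVERAGING ESTIMATORS}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Fix $r>0$. For $x$ in the support, $C_n(x,r)$ is a sum of independent indicators with mean $s_nP_X(B_{x,r})\to\infty$. As $H_n=o(s_n)$, Chebyshev's inequality gives $P(C_n(x,r)\ge H_n)\to1$. Condition \ref{cond:1} and dominated convergence now give $Eg_n(X,r)\to1$.

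Call a ball \emph{pure} if $f\equiv0$ or $f\equiv1$ on it. The actual weight of the queries in $B_{X,r}$ is at least $g_n(X,r)$. So if that ball is pure and $g_n(X,r)>\frac12$, the prediction is almost surely correct. By Markov's inequality,
\[
P(f_n(X)\ne Y)\le P(B_{X,r}\text{ is not pure})+2E[1-g_n(X,r)].
\]
Let $n\to\infty$ and then $r\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
Let $f^*=\mathbf 1_{f>1/2}$, $\gamma(x)=|f(x)-\frac12|$ and $c(x)=\gamma(x)^2/(2K)$. Fix $x$ in the support with $\gamma=\gamma(x)>0$. Write $w_t=w_n(x,X_t)$ and $T_n(x)=\sum_tw_t$. Put $\sigma_t=1$ if $Y_t=f^*(x)$ and $\sigma_t=-1$ otherwise.

By continuity, for all large $n$ the mean of $\sigma_t$ given the past and $X_t$ is at least $\gamma$ whenever $w_t>0$. Hoeffding's lemma states that $Ee^{-\lambda\sigma}\le e^{-\lambda E\sigma+\lambda^2/2}$ for a random variable $\sigma\in[-1,1]$. With $\theta=\gamma/K$ and $w_t\le K$ it gives
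\[
E\big[e^{-\theta w_t\sigma_t}\mid\text{past},X_t\big]\le e^{-\theta\gamma w_t+\theta^2w_t^2/2}\le e^{-c(x)w_t}.
\]
Iterating, $E\exp\big(c(x)T_n(x)-\theta\sum_tw_t\sigma_t\big)\le1$. If $f_n(x)\ne f^*(x)$ then $\sum_tw_t\sigma_t\le0$. So for every $L>0$, Markov's inequality gives
\[
P\big(f_n(x)\ne f^*(x),\ T_n(x)\ge L\big)\le e^{-c(x)L}.
\]
The excess risk equals $E[2\gamma(X)\mathbf 1_{f_n(X)\ne f^*(X)}]$, and $P(T_n(X)<L)\to0$ by Condition \ref{cond:2}. By the reverse Fatou lemma, the upper limit of the excess risk is at most $E[2\gamma(X)e^{-c(X)L}]$. This tends to $0$ as $L\to\infty$.
\end{proof}

\end{document}
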